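# The limits of threshold blocking from nearest neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold blocking divides $n$ experimental units into groups of at least $k$ so that the largest within-group distance is small. Higgins, Sävje and Sekhon come within a factor four of the optimum using only each unit's $k-1$ nearest neighbors. We determine how far this can be improved in general metrics. An algorithm receives the $m$ nearest neighbors of every unit and may evaluate further distances one at a time; $k$ and $m$ are fixed as $n$ grows. For $k\ge70$ and $m=k-1$, we prove that any factor below four requires $\Omega(n^2)$ evaluations, even with randomization and unlimited computation. For large $k$, the best factor attainable with $o(n^2)$ evaluations has two sharp thresholds. It drops from four to three at $m\sim k\ln k$, and from three to two at $m\sim k^2$. Past the first threshold, the factor three is attained from the lists alone in expected time $n^{1+o(1)}$. With the lists alone and $k\ge4$, no fixed list length gives a factor below three.

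## 1. Introduction

Blocking makes a randomized experiment more precise by comparing treatments within groups of similar units. In a sample of millions, the investigator cannot inspect every pair of units when forming these groups. A natural shortcut is to retrieve a few close neighbors of each unit and build the design from them.

Higgins, Sävje and Sekhon [1] showed that this shortcut comes with a guarantee. They require at least $k$ units in each block and seek to minimize the largest within-block distance. From the $(k-1)$-nearest neighbor graph, their algorithm finds a 4-approximation in $O(kn)$ time. They also show that factors below two are NP-hard when $k\ge3$.

With the full distance matrix, the gap closes. The flow algorithm of Aggarwal et al. [2] for the radius version of the problem, known as $r$-gather, also gives a factor two for this objective. Methods designed for large data give weaker bounds. The distributed algorithm of Zeng et al. [3] has factor four. For the radius objective, so do the near-linear Euclidean algorithm of Ene et al. [4], up to an arbitrarily small error, and the near neighbor procedure behind the parallel algorithms of Epasto et al. [5]. Van Dijk et al. [6] recently obtained a greedy 3-approximation, but it searches the whole sample for the best $k$-set containing each unit.

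NP-hardness cannot explain why the factor four recurs, since two is attainable in polynomial time. To our knowledge, no lower bound has shown whether it is forced by the information in the neighbor graph, or how many neighbors are needed to avoid it.

In this paper, we answer both questions for large block sizes and general metrics. Table 1 gives the result. The lower bounds use no complexity assumption. They show in particular that the algorithm of [1] extracts the best possible guarantee from its graph, and that for large $k$ nothing is gained by making the lists any constant factor longer.

**Table 1:** Best approximation factor in general metrics, given the $m$ nearest neighbors of every unit. Here $\varepsilon>0$ is arbitrary, $k\ge k_0(\varepsilon)$ and $m$ are fixed, and $n\to\infty$.

| List length | $o(n)$ further distances | $o(n^2)$ further distances |
|---|:-:|:-:|
| $k-1\le m\le(1-\varepsilon)k\ln k$ | 4 | 4 |
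| $(1+\varepsilon)k\ln k\le m\le(1-\varepsilon)k^2$ | 3 | 3 |
| $m\ge(1+\varepsilon)k^2$ | 3 | 2 |

The thresholds come from two problems in extremal combinatorics. The first reflects transversals of uniform hypergraphs, and our example adapts Alon's random construction [7]. The second reflects spanning forests of large stars, studied by Alon and Wormald [8] and Nenadov [9]. We use both Nenadov's theorem and the three-layer shape of his extremal graph. Hiding random close pairs in a metric is a familiar source of query lower bounds [10]. Here the pairs must also be absent from every neighbor list, and must remain hard to detect through the longer distances that they alter.

## 2. Blocking as a query problem

A sample is a set $V=\{1,\dots,n\}$ with symmetric nonnegative costs $c_{ij}$ that satisfy the triangle inequality. Throughout, $k\ge2$ and $m\ge k-1$ are fixed and $n>m$. Asymptotic notation in $n$ may hide constants that depend on $k$ and $m$. Appendix A collects terminology and the results that we cite.

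**Definition 1** *A blocking is a partition of $V$ into blocks of at least $k$ units. Its cost is the largest $c_{ij}$ with $i$ and $j$ in the same block. The least cost of a blocking is denoted $\lambda$.*

Splitting a block never raises the cost. We may therefore assume, when convenient, that all blocks have fewer than $2k$ units.

The *list* $L(i)$ consists of the $m$ other units closest to $i$, with ties resolved in favor of smaller labels.

**Definition 2** *An $(m,q)$-algorithm receives every list $L(i)$ and the costs $c_{ij}$ for $j\in L(i)$. It adaptively evaluates at most $q=q(n)$ further costs and returns a blocking. It may be randomized, and its computation is unrestricted.*

The method of [1] is a $(k-1,0)$-algorithm whose cost is at most $4\lambda$.

**Definition 3** *A number $\alpha$ is a barrier for $(m,q)$-algorithms if, for infinitely many $n$, there is a distribution on samples of size $n$ with $\lambda=1$ on which every such algorithm attains a cost below $\alpha$ with probability at most $e^{-\Omega(n)}$.*

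## 3. Lower bounds

We construct samples in which the lists describe a fixed graph with no good blocking. An optimal blocking is then planted at random without changing any list.

### 3.1. The construction

A *template* is a bipartite graph with sides $A_0$ and $B_0\ne\emptyset$ that has no cycle of length four or six, and in which every vertex of $A_0$ has degree $m$. Write $n_0=|A_0|+|B_0|$. Given a template and a large multiple $T$ of $k$, form a sample as follows:

1. Let $F$ consist of $T$ disjoint copies of the template, with sides $A$ and $B$.
2. Add a clique $D$ of $m+1$ vertices, the *hub*, and join each of them to all of $B$. Call the resulting graph $H$.
3. Partition each of $A$ and $B$, independently and uniformly at random, into *classes* of size $k$. Add *hidden edges* that make every class a clique, and call the resulting graph $G$.
4. Let $c_{ij}=d_G(i,j)$. Label the hub first, then $B$, then $A$.

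The sample has $n=Tn_0+m+1$ units. The classes and the hub form a blocking of cost one, so $\lambda=1$.

A unit in $D\cup B$ lists the first $m$ hub vertices other than itself. A unit in $A$ lists its $m$ neighbors in $F$. All listed costs equal one. The lists are thus the same for every choice of classes.

### 3.2. Finding the hidden edges

Call a pair $ij$ a *shortcut* if $c_{ij}<d_H(i,j)$. We first show that each shortcut is due to a single hidden edge, and then that few shortcuts can be found.

**Lemma 1** *If $ij$ is a shortcut, every shortest path from $i$ to $j$ in $G$ avoids the hub and has exactly one hidden edge.*

*Proof.* Give the vertices of $D$, $B$ and $A$ levels $0$, $1$ and $2$. No edge of $G$ changes the level by more than one. The distance from a hub vertex to another vertex of level $l$ is therefore $\max(1,l)$ in both graphs, so $i,j\notin D$.

Let $\sigma\le4$ be the sum of the levels of $i$ and $j$. Then $d_H(i,j)\le\sigma$, while any path from $i$ to $j$ through the hub has at least $\sigma$ edges. A shortest path in $G$ thus avoids the hub and has at most three edges, at least one of them hidden.

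Two hidden edges cannot be consecutive on this path, because the classes are disjoint cliques. If there were two, they would be separated by an edge of $F$. The path would then have three edges and join $A$ to $B$. But then $\sigma=3$, and $ij$ would not be a shortcut. □

**Lemma 2** *For every template there is a $\gamma>0$ with the following property. If an $(m,\gamma n^2)$-algorithm returns only blocks of size below $2k$, the probability that at least $T/(4k^2)$ of its blocks contain a shortcut is $e^{-\Omega(n)}$.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Let it finish by evaluating all within-block pairs, which takes at most $kn$ more evaluations.

A *test* asks whether two units are in the same class. A class is *discovered* when two of its members test positive. Costs involving the hub are known in advance. For $i,j\notin D$, Lemma 1 gives

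$$c_{ij}=\min\Big\{d_H(i,j),\ \min_{uv}\big[d_H(i,u)+1+d_H(v,j)\big]\Big\},\tag{1}$$

where $uv$ ranges over hidden edges with $u$ in the template copy of $i$ and $v$ in that of $j$. The whole algorithm can hence be simulated with at most $M=\lceil n_0^2(\gamma n^2+kn)\rceil$ tests.

When a shortcut $ij$ is evaluated, the simulation discovers a class that meets the copy of $i$. The copies met by any one class contain at most $kn_0$ units, so they meet at most $kn_0$ blocks. The event in the lemma therefore requires the discovery of at least $s=\lfloor T/(4k^3n_0)\rfloor$ classes.

Reveal each class in full when it is discovered, and omit later tests involving its members, whose answers are then known. The history up to the $s$th discovery is determined by the positions of the $s$ positive tests and by the $k-2$ further units revealed at each. There are at most $\binom Ms n^{(k-2)s}$ such histories.

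Each history names $s$ disjoint $k$-sets that must all be classes. Condition on some of them being classes, and consider the next. Its side still has $N\ge T-(s-1)k\ge T/2+k$ other or remaining units in total, counting its own members, and these are partitioned uniformly. So it is a class with probability at most $\binom{N-1}{k-1}^{-1}\le(2k/T)^{k-1}$.

For large $T$ we have $n\le2n_0T$, and the probability of $s$ discoveries is at most

$$\left[\frac{eM}{s}\,(2n_0T)^{k-2}\Big(\frac{2k}{T}\Big)^{k-1}\right]^s=\left[\frac{CM}{sT}\right]^s,\tag{2}$$

where $C$ depends only on $k$ and $n_0$. As $s=\Theta(T)$, this is at most $2^{-s}$ when $\gamma$ is small and $T$ is large. □

### 3.3. Barriers for subquadratic algorithms

It remains to choose templates for which every good blocking needs many shortcuts. A *transversal* of a template is a subset of $B_0$ that contains a neighbor of every vertex of $A_0$.

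**Lemma 3**

1. *Suppose that $k\ge70$ and $m=k-1$, or that $m\le k(\ln k-2\ln\ln k-3)$. Then there is a template in which every transversal has more than $n_0/k$ vertices.*
2. *For $k\ge3$ and every $m$, there is a template in which every vertex of $B_0$ has degree $k-2$.*

*Proof.* See Appendix B. □

**Theorem 1 (Quadratic lower bounds)** *There is a $\gamma=\gamma(k,m)>0$ such that the following are barriers for $(m,\gamma n^2)$-algorithms:*

1. *four, if $k\ge70$ and $m=k-1$, or if $m\le k(\ln k-2\ln\ln k-3)$;*
2. *three, if $m<(k-1)(k-2)$;*
3. *two, for all $k$ and $m$.*

*Proof.* Split the output so that all blocks have fewer than $2k$ units. Call a block *irregular* if it contains a shortcut or a hub vertex, and *regular* otherwise. Let $z$ be the number of irregular blocks. In each case we show that a cost below the stated barrier implies

$$2k^2z\ge T-m-1.\tag{3}$$

At most $m+1$ blocks meet the hub. For large $T$, Equation 3 therefore forces at least $T/(4k^2)$ blocks to contain a shortcut, and Lemma 2 completes the proof.

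*Case 1.* Use the first template of Lemma 3, and suppose that the cost is at most three. Two units of $A$ in a regular block are within distance three in $H$. A path between them through the hub has at least four edges, and $F$ is bipartite, so they have a common neighbor in $F$. By Fact 1 in Appendix A, a single vertex of $B$ is adjacent to all units of $A$ in the block.

Take one such vertex for every regular block, and one neighbor for every unit of $A$ in an irregular block. This set contains a transversal of each of the $T$ copies. As there are at most $n/k$ blocks,

$$T\,\frac{n_0+1}{k}\le\frac{Tn_0+m+1}{k}+2kz,$$

which is Equation 3.

*Case 2.* Use the second template. Counting its edges gives $m|A_0|=(k-2)|B_0|$, so $|B_0|\le(k-1)|A_0|-1$. Suppose that the cost is at most two. In a regular block, every unit of $A$ is then adjacent to every unit of $B$.

If a regular block had two or more units of $A$, they would have a unique common neighbor $b$ by Fact 1. The block would lie in $N_F[b]$, which has only $k-1$ vertices. Hence each unit of $A$ in a regular block is the only one there, and it is accompanied by at least $k-1$ units of $B$. It follows that

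$$(k-1)(T|A_0|-2kz)\le T|B_0|\le T\big((k-1)|A_0|-1\big),$$

which implies Equation 3.

*Case 3.* Let $A_0$ be empty and $B_0$ a single vertex. Any two units of $B$ are at distance two in $H$. If the cost is one, every block is irregular, so $z\ge T/(2k)$. □

**Remark 1** *The bounds do not depend on ties. For $0<\eta<1$, add $\eta\,[1+(i+j)/(2n)]$ to $c_{ij}$ for all $i\ne j$. This preserves the triangle inequality and the lists, and it makes all distances from any one unit distinct. The ratios in Theorem 1 shrink by a factor of at most $1+2\eta$.*

### 3.4. A barrier for lists of any length

Theorem 1 leaves room for a factor two once the lists are long. The next result shows that long lists are not enough by themselves.

**Theorem 2 (Lists alone)** *For every $k\ge4$ and every $m$, there is a $\gamma>0$ such that three is a barrier for $(m,\gamma n)$-algorithms.*

*Proof.* The construction fills the lists of certain units with neighbors that other blocks cannot spare. Appendix C gives the complete proof. □

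## 4. Algorithms that meet the bounds

We now show that the ranges of $m$ in Theorem 1 are asymptotically the largest possible. A block in [1] can extend two steps from its seed in several directions, which gives the factor four. We allow the second step to pass through only one member of the block, its *representative*. The difficulty is to choose the representatives so that every leftover unit lists one.

For an integer $K\ge2$, let $w(K)$ be the least integer $W\ge2$ with

$$e^W\ge\min\{3WK^3,\ 500\,W^5K\}.\tag{4}$$

The second expression gives $w(K)\le\ln K+5\ln\ln K+O(1)$.

**Lemma 4** *Let $Q_1,\dots,Q_t$ be disjoint nonempty sets with at most $K$ elements each. Let $(N_a)_{a\in U}$ be subsets of their union with at least $w(K)K$ elements each, such that no element belongs to more than $K$ of them. Then one can choose an element from each $Q_j$ so that every $N_a$ contains a chosen element. For fixed $K$, this takes expected linear time.*

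*Proof.* See Appendix D. □

### 4.1. The algorithm

Assume that $m\ge(w(k)+1)k-2$. For a radius $r\ge0$, let $G_r$ be the undirected graph of listed pairs with cost at most $r$. A unit is *dense* if its entire list is within distance $r$ of it, and *sparse* otherwise. For a sparse unit $i$, the list reveals every unit within distance $r$, and these units form $N_{G_r}[i]$.

The algorithm builds disjoint $k$-sets called *cores*. Each has a *center*, which need not belong to it. A unit is *free* while it is in no core. For a given $r$, the steps are:

1. Choose a maximal set $S$ of sparse units with pairwise distances above $r$. These are the *seeds*.
2. Use a maximum flow to find disjoint cores $Q_s\subseteq N_{G_r}[s]$, one with center $s$ for each $s\in S$. If they do not exist, reject $r$.
3. For each unit $v$ in turn, as long as $N_{G_r}[v]$ contains $k$ free units, make $k$ of them a core with center $v$.
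4. Choose one representative in each core so that every free dense unit lists a representative.
5. Add each free dense unit to the core of a representative that it lists. Add each free sparse unit to the core $Q_s$ of a seed $s$ within distance $r$.

The first two steps apply the method of [2] to the sparse units only.

To choose $r$, sort the distinct listed costs and run a binary search with steps 1 and 2. The largest value is accepted, because it leaves no sparse unit. The search returns an accepted value that is either the smallest one or has a rejected predecessor. Steps 3 to 5 are run for this value.

### 4.2. Validity and complexity

**Theorem 3 (Validity and complexity)** *If $m\ge(w(k)+1)k-2$, the procedure is an $(m,0)$-algorithm that always returns a blocking. For fixed $k$ and $m$, its expected running time is $n^{1+o(1)}$.*

*Proof.* After step 3, every closed neighborhood in $G_r$ has at most $k-1$ free units. A free dense unit therefore lists at most $k-2$ free units, and hence at least $m-k+2\ge w(k)k$ units in cores. For the same reason, no unit is listed by more than $k-1$ free dense units. Lemma 4 with $K=k$ shows that step 4 can be carried out.

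Since $S$ is maximal, every sparse unit is within distance $r$ of a seed. So step 5 assigns all free units. Each resulting block contains a core and thus has at least $k$ units.

Every step uses only the lists. The search solves $O(\log n)$ flow problems with $O(mn)$ edges, each in time $n^{1+o(1)}$ [11]. Sorting takes $O(n\log n)$ time, and each remaining step takes expected linear time. □

### 4.3. Approximate optimality

**Lemma 5** *The chosen radius satisfies $r\le\lambda$.*

*Proof.* Every radius $r\ge\lambda$ is accepted. Indeed, the seeds then lie in distinct blocks of an optimal blocking, and the block of a seed $s$ is contained in $N_{G_r}[s]$.

Let $r^*$ be the largest listed cost not exceeding $\lambda$. It exists because the smallest cost in the sample is listed. The graph $G_r$ and the set of sparse units are the same at $r^*$ as at $\lambda$, so $r^*$ is accepted too. Every rejected listed value is therefore below $r^*$, and the search returns a value of at most $r^*$. □

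**Theorem 4 (Approximate optimality)** *If $m\ge(w(k)+1)k-2$, the algorithm returns a blocking of cost at most $3\lambda$. In particular, lists of length $k(\ln k+5\ln\ln k+O(1))$ suffice.*

*Proof.* Consider a block with center $v$ and representative $x$. Each of its units is within distance $r$ of $v$ or of $x$, and $c_{vx}\le r$. Any two of its units are thus within distance $3r$, and Lemma 5 applies. □

**Remark 2** *Theorems 2 and 4 also give exact answers for small blocks. For example, $w(4)=8$. For $k=4$ and every fixed $m\ge34$, the best factor attainable from the lists alone is exactly three.*

### 4.4. The second threshold

The last result shows that the range in the second part of Theorem 1 is sharp as well. It concerns the number of evaluations only, and we make no claim about running time.

**Theorem 5 (Sharpness at $k^2$)** *There is an absolute constant $C$ such that, if $m\ge k^2+Ck^{3/2}\sqrt{\ln k}$, some deterministic $(m,m^2n)$-algorithm always returns a blocking of cost at most $2\lambda$.*

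*Proof.* See Appendix E. □

The lower bounds in Table 1 follow from Theorems 1 and 2. The upper bounds follow from [1] and Theorems 4 and 5.

## 5. Discussion

For $k\ge70$, the factor four in [1] is a limit of the nearest neighbor graph itself. No rule for choosing seeds, splitting blocks or exchanging units can lower it in general metrics unless the rule inspects a constant fraction of all pairs. Such refinements may still be valuable on typical data, as the simulations in [1] indicate. For large $k$, a better worst-case guarantee becomes available once about $k\ln k$ neighbors are retrieved.

Our lower bounds treat the metric as a black box and the lists as given. They do not apply to algorithms that exploit low-dimensional coordinates or run new neighbor searches on chosen subsets of the sample.

Two questions remain open. For $4\le k<70$ and $m=k-1$, our results only place the best subquadratic factor between three and four; we have not optimized the constant 70. We also do not know whether the list length and evaluation budget of Theorem 5 can be achieved in polynomial time.

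# Appendices

## A. Graph theoretical definitions and tools

For a graph $G$, we write $d_G$ for its shortest-path distance and $N_G[v]$ for the set consisting of $v$ and its neighbors. A *star* is a tree with one vertex, its center, adjacent to all others, its leaves.

**Fact 1** *In a bipartite graph with no cycle of length four or six:*

1. *two or more vertices that pairwise have a common neighbor have exactly one neighbor common to all of them;*
2. *three or more vertices with pairwise distances at most two lie in a closed neighborhood.*

*Proof.* For the first part, let two of the vertices, $a$ and $a'$, share the neighbor $b$. It is unique because there is no 4-cycle. Suppose that a third vertex $a''$ is not adjacent to $b$. It shares a neighbor $b'$ with $a$ and a neighbor $b''$ with $a'$. This gives a 4-cycle if $b'=b''$ and a 6-cycle otherwise.

For the second part, some side contains at least two of the vertices, and those on that side have a unique common neighbor $b$. Any of the vertices on the other side is adjacent to all of them, and so equals $b$. □

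We use three published results.

**Local lemma [12].** Consider finitely many events, each determined by a subset of a finite family of independent variables. Suppose that each has probability at most $P$ and shares variables with at most $\Delta$ events, itself included, where $\Delta\ge2$. If $eP\Delta\le1$, some outcome avoids all the events. Repeatedly resampling the variables of an event that occurs finds such an outcome, and the expected number of resamplings is at most the number of events.

**Star factors [9, Theorem 1.1].** There are constants $d_0$ and $C_0$ such that every graph with minimum degree at least $d\ge d_0$ has a spanning forest of stars, each with at least $\sqrt d-C_0d^{1/4}\sqrt{\ln d}$ leaves.

**Maximum flow [11].** An integral maximum flow in a network with $E$ edges and polynomially bounded integer capacities can be computed in time $E^{1+o(1)}$.

## B. Proof of Lemma 3

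*First part.* We show that the template exists whenever some $x\in(0,1)$ satisfies

$$(kx-1)(1-x)^m>x\ln(e/x).\tag{5}$$

Choose $\theta$ with $x\ln(e/x)(1-x)^{-m}<\theta<kx-1$. Let $|B_0|=N$ and $|A_0|=\lfloor\theta N\rfloor$, where $N\to\infty$. Join each vertex of $A_0$ to an independent, uniformly random $m$-subset of $B_0$.

A fixed set of $\lfloor xN\rfloor$ vertices misses a random $m$-subset with probability $(1-x)^m+o(1)$. There are at most $(e/x)^{xN}$ such sets, so the expected number of them that are transversals is at most

$$\exp\big\{N\big[x\ln(e/x)-\theta(1-x)^m+o(1)\big]\big\}\to0.$$

For $j=2,3$, the expected number of cycles of length $2j$ is at most $(\theta N)^jN^j(m/N)^{2j}=O(1)$.

For large $N$, some outcome therefore has fewer than $\sqrt N$ such cycles and no transversal of size at most $xN$. Delete one vertex of $A_0$ from each of these cycles. Each deletion lowers the minimum size of a transversal by at most one. The result is a template with $n_0\le(1+\theta)N$ whose transversals have at least $xN-\sqrt N$ vertices. Since $x>(1+\theta)/k$, this exceeds $n_0/k$ for large $N$.

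We now verify Equation 5, using the bound $(1-x)^m\ge\exp\{-mx/(1-x)\}$.

If $k\ge70$ and $m=k-1$, take $x=2/k$. The left side is at least $\exp\{-2(k-1)/(k-2)\}\ge e^{-69/34}>0.131$. The right side increases with $x$, so it is at most $(1+\ln35)/35<0.131$.

In the other case, put $\ell=\ln k$. The hypothesis forces $\ell>2$, because $\ell-2\ln\ell-3$ is negative on $[\ln2,2]$. Take $x=(1+1/\ell)/k$. Then $kx-1=1/\ell$ and $x\ln(e/x)<(1+\ell)^2/(\ell k)$. It thus suffices that $(1-x)^m\ge e^{-Y}$, where $Y=\ell-2\ln(1+\ell)$. This holds if $m\le(1/x-1)Y$. As $\ell-2\ln\ell-1\le Y<\ell<k$, we have

$$\Big(\frac1x-1\Big)Y=kY-\frac{kY}{1+\ell}-Y\ge k(Y-2)\ge k(\ell-2\ln\ell-3)\ge m.$$

*Second part.* We use a standard covering construction. Start from the complete bipartite graph $K_{k-2,m}$, with edge set $E$. Take as vertices all pairs $(v,y)$ with $v$ a vertex of this graph and $y\in\{0,1\}^E$. For each edge $f=uv$ and each $y$, join $(u,y)$ to $(v,y')$, where $y'$ is $y$ with coordinate $f$ flipped. The new graph is bipartite, with degrees $m$ and $k-2$ on its two sides.

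A cycle in it projects to a closed walk that never immediately retraces an edge and uses every edge an even number of times. Such a walk cannot lie in a forest, so it uses at least four distinct edges. Its length is therefore at least eight. □

## C. Proof of Theorem 2

*The gadget.* Put $p=k-2\ge2$. Fix an orientation of $K_{2p,2p}$ in which every vertex has $p$ incoming and $p$ outgoing edges. Build an undirected graph $H_0$ as follows:

1. Take $m$ copies of $K_{2p,2p}$, and call their vertices *anchors*. Subdivide each edge with a new vertex, a *shared link*.
2. For each of the $4p$ vertices of $K_{2p,2p}$, add a *floater*. Join it to each of the $m$ corresponding anchors by a path of length two, whose middle vertex is a *private link*.
3. For each link $x$ of either kind, add $m$ new cliques of size $k$. Join $x$ to one vertex of each clique, its *gate*. The other $k-1$ vertices of the clique are *inner* vertices.

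The number of links is exactly $k-1$ times the number of anchors.

Let $H'$ be $H_0$ without the edges between inner vertices. The two graphs have the same pairs at distance at most two. The graph $H'$ is obtained from a triangle-free graph by subdividing every edge and attaching trees. It is therefore bipartite and has no cycle of length four or six.

A *configuration* consists of a choice between the fixed orientation and its reverse, together with a split of the floaters into two halves of size $2p\ge k$. Each anchor *owns* its private link and the $p$ shared links on its outgoing edges. Hidden edges join any two links with the same owner, and any two floaters in the same half.

*The sample.* Take $T$ disjoint gadgets with independent, uniformly random configurations. Let the costs be graph distances, truncated at four. Label the gates first and the floaters last. We have $\lambda=1$, as shown by the blocking whose blocks are the halves, the added cliques, and each anchor with the links it owns.

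The lists and their costs do not depend on the configurations:

- A link lists its $m$ gates.
- A floater lists its $m$ private links.
- An anchor lists its adjacent links and then, as needed, their gates.
- A gate attached to $x$ lists its neighbors and then, as needed, the other gates of $x$.
- An inner vertex in a clique attached to $x$ lists the rest of its clique and then, as needed, $x$ and the other gates of $x$.

**Claim 1.** *Every blocking of a gadget has a block with two vertices at distance at least three in $H_0$.*

Suppose not. By Fact 1, each block lies in a closed neighborhood in $H'$. Fix a link $x$ with gates $g_1,\dots,g_m$. A block that contains an inner vertex adjacent to $g_i$ lies in $N_{H'}[g_i]$. To reach size $k$, it must contain $g_i$ or $x$. Choosing one such block for each $i$ gives $m$ distinct blocks, which use at least $m$ of the vertices $x,g_1,\dots,g_m$.

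A block inside $N_{H'}[x]$ has no inner vertex. It could thus contain at most one of $x,g_1,\dots,g_m$, together with the two other neighbors of $x$. As $k\ge4$, there is no such block.

All neighbors of an anchor or floater $v$ are links. The block of $v$ must therefore lie in $N_{H'}[v]$, and so it consists of $v$ and at least $k-1$ links. The anchors then use up all the links, leaving none for the floaters. This contradiction proves the claim.

**Claim 2.** *If $d_{H_0}(i,j)\ge3$, then $c_{ij}\ge3$ in at least one configuration.*

The hidden edges form disjoint cliques. So if $c_{ij}\le2$, a shortest path has exactly one hidden edge. Two links with the same owner are already at distance two in $H_0$. This leaves three possibilities:

- (a) The pair consists of two floaters in the same half.
- (b) The pair consists of a floater and a private link of another floater in the same half.
- (c) The pair consists of a link $y$ and a non-link $v$, where $v$ is adjacent to another link with the same owner as $y$.

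If (a) or (b) holds in some configuration, choose a split that separates the two floaters. Possibility (c) cannot apply to such a pair, since distinct private links have distinct owners. Hence $c_{ij}\ge3$ under this split.

For any other pair, it suffices to show that (c) cannot hold under both orientations. Suppose that it holds through a link $x$ and owner $o$ under one, and through $x'$ and $o'$ under the other. We have $v\notin\{o,o'\}$, because $d_{H_0}(v,y)\ge3$.

If $y$ is shared, then $o\ne o'$. Also $x\ne x'$, as $y$ is the only link adjacent to both anchors. So $v,x,o,y,o',x'$ is a 6-cycle in $H'$.

If $y$ is private, then $o=o'$, and $x$ and $x'$ are shared links. They are distinct, because reversal changes the owner of every shared link. So $v,x,o,x'$ is a 4-cycle in $H'$. Neither cycle exists, which proves the claim.

*Conclusion.* Let $R$ be the number of configurations of a gadget, which depends only on $k$. Fix the random choices of an algorithm that makes at most $T/2$ evaluations. An evaluation across two gadgets always returns four. After an evaluation inside a gadget, reveal that gadget's whole configuration. At termination at least $T/2$ gadgets are unrevealed, and given the history their configurations are independent and uniform.

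If some block meets two gadgets, the cost is four. Otherwise, by Claims 1 and 2, each unrevealed gadget independently has a within-block cost of at least three with probability at least $1/R$. The cost is thus below three with probability at most $(1-1/R)^{T/2}$. Since $T$ is proportional to $n$, the theorem follows. □

## D. Proof of Lemma 4

Write $W=w(K)$. Pad each $Q_j$ with dummy elements to size $K$; a chosen dummy can be replaced by any real element at the end. Shrink each $N_a$ to exactly $WK$ elements. Then $\sum_j|N_a\cap Q_j|/K=W$. Each $N_a$ meets at most $WK$ of the sets $Q_j$, and each $Q_j$ meets at most $K^2$ of the sets $N_a$.

Suppose first that $e^W\ge3WK^3$. Choose uniformly and independently from each $Q_j$. A given $N_a$ is missed with probability $\prod_j(1-|N_a\cap Q_j|/K)\le e^{-W}$. The local lemma applies with $\Delta=WK^3$.

That argument needs $W$ to be about $3\ln K$. To reach the leading constant one, we thin the sets at random before choosing, a device also used for independent transversals [13]. Suppose then that $e^W\ge500W^5K$, and put $h=8W^2$.

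In the first round, make $h$ independent uniform draws with replacement from each $Q_j$. The number $Z_a$ of draws that fall in $N_a$ is a sum of independent indicators with mean $hW$. By Chernoff's bound,

$$\Pr\{Z_a<h(W-1)\}\le e^{-h/(2W)}=e^{-4W}.$$

Regard the draws from one $Q_j$ as a single variable. The local lemma applies with $\Delta=WK^3$, since $e^{4W}\ge(500W^5K)^4\ge eWK^3$. Fix an outcome in which $Z_a\ge h(W-1)$ for all $a$. For each $a$, mark exactly $h(W-1)$ draws that fall in $N_a$.

In the second round, select one of the $h$ draws of each $Q_j$, uniformly and independently. The probability that no draw marked for $a$ is selected is at most $e^{-(W-1)}$. This event depends on at most $hW$ selections. Each selection affects at most $hK$ events, because each draw is marked at most $K$ times. We may thus take $\Delta=h^2WK=64W^5K$. As $64e^2<500$,

$$e\cdot e^{-(W-1)}\cdot64W^5K\le1,$$

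and the local lemma gives the required choice.

For fixed $K$, a resampling and the rechecking of the affected events take constant time. The expected total time is therefore linear. □

## E. Proof of Theorem 5

For each unit $i$, evaluate the costs of all pairs in $L(i)$. This takes at most $m^2n$ evaluations. Let $\hat c$ be the shortest-path distance in the weighted graph of listed and evaluated pairs, and return a blocking of least cost under $\hat c$. The triangle inequality gives $c\le\hat c$, so it suffices to exhibit a blocking whose cost under $\hat c$ is at most $2\lambda$.

Define dense and sparse units with radius $\lambda$. Fix an optimal blocking whose blocks have fewer than $2k$ units, and let $Q_1,\dots,Q_t$ be its blocks that contain a sparse unit. If $i\in Q_j$ is sparse, then $Q_j\subseteq L(i)\cup\{i\}$. Hence $\hat c\le\lambda$ within each $Q_j$.

Let $U$ be the set of remaining units, all of which are dense. Put $K=2k$ and $d=m-w(K)K$. Since $w(K)K=O(k\ln k)$, a sufficiently large constant $C$ ensures that $d\ge d_0$ and that the star factor theorem gives at least $k-1$ leaves at minimum degree $d$.

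Let $U_1$ contain the units of $U$ that list at least $w(K)K$ units outside $U$, and let $U_2=U\setminus U_1$. Let $J$ be the graph of listed pairs within $U$. Its edges have cost at most $\lambda$, and every vertex of $U_2$ has degree at least $d$.

We claim that $J$ contains disjoint stars that cover $U_2$, each with at least $k$ vertices. Take $d+2$ disjoint copies of $J$. Add a clique of $d+1$ new vertices, and join each of them to all copies of the vertices of $U_1$. This graph has minimum degree at least $d$, so it has a spanning forest of stars with at least $k$ vertices each.

At most $d+1$ of these stars contain a new vertex. Some copy of $J$ therefore contains the center of none of them, and every star centered in that copy lies inside it. These stars cover its copy of $U_2$, whose vertices have no neighbors outside the copy. This proves the claim.

Make each of the stars a block. Next, as long as $k$ unassigned units of $U$ list a common unit, make those $k$ units a block. All blocks formed so far have diameter at most $2\lambda$ under $\hat c$.

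The units of $U$ that are still unassigned belong to $U_1$. Each lists at least $w(K)K$ units of $\bigcup_jQ_j$, and no unit is listed by $k$ of them. By Lemma 4, the sets $Q_j$ have representatives such that each of these units lists one. Add each unit to the set of such a representative. Every member of an enlarged $Q_j$ is within $\hat c$-distance $\lambda$ of its representative, so these blocks also have diameter at most $2\lambda$. □
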